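\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Enc}{\mathrm{Enc}}
\allowdisplaybreaks

\begin{document}

\title{ETH-Hardness of Approximating the Optimal Redundancy of Function-Correcting Codes with $b$-Symbol and Sum-Rank Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code (FCC) appends redundancy to a message so that one prescribed function of the message survives $t$ channel errors. Recent work has sought bounds on the optimal redundancy of FCCs that hold for every function and are easy to evaluate. In this paper, we show that under the Exponential Time Hypothesis (ETH) no such bound is accurate to within a universal constant factor. More precisely, fix $t$ and suppose that an algorithm is given the full table of the function and time polynomial in the number of messages. Under ETH, it cannot approximate the optimal redundancy within a factor smaller than $\lfloor t/b\rfloor/8$ for the $b$-symbol distance, or smaller than $t/8$ for the sum-rank distance. Both statements include the Hamming distance. If the function is instead given by the list of its nonzero values, then, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factor is attainable in polynomial time for any fixed $t\ge b$ (any fixed $t\ge1$ for the sum-rank distance). The main tool is a lifting lemma that transfers a coloring gap from any bounded-degree graph to a graph whose edges have Hamming length at most one.
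\end{abstract}

\section{Introduction}
Lenz \textit{et al.} \cite{LBWY} introduced function-correcting codes (FCCs) for receivers that need a single attribute $f(\mathbf{x})$ of the transmitted message $\mathbf{x}$. The encoding is systematic, and two codewords must be far apart only when their messages have different function values. The basic quantity of the theory is the \textit{optimal redundancy}, the least number of symbols that must be appended to protect $f$ against $t$ errors. In \cite{LBWY}, it was expressed as the shortest length of a code that meets a distance requirement matrix (DRM), and a Plotkin-type lower bound was derived from this matrix. Another lower bound, in terms of the independence number of a graph attached to $f$, appears in \cite{PR}.

The framework was carried over to the $b$-symbol distance in \cite{AAY} and to the sum-rank distance in \cite{KR}. A DRM has an entry for every pair of messages, so several papers have looked for bounds that are cheaper to evaluate. Such bounds were first found for linear functions \cite{PR,SR,KR}. For arbitrary functions, bounds that use only the sizes of the preimages and the distance sums inside them were obtained in \cite{JHUR} for Wyner--Graham distances, and by Sampath, Rashid Ummer and Rajan \cite{SUR} for the $b$-symbol and sum-rank distances. These results raise the question that we study: how accurate can a computationally tractable bound be, if it has to apply to every function?

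We show that, under standard complexity assumptions, every such bound is off by an arbitrarily large factor for some $t$ and some functions. This remains true when the bound may inspect the whole DRM and perform any polynomial-time computation on it. We are not aware of an earlier hardness result for the optimal redundancy of FCCs.

The closest earlier results concern graph coloring. Zero-error coding with side information is governed by the logarithm of a chromatic number \cite{Wit}, and for arbitrary graphs this logarithm is NP-hard to approximate within any constant factor \cite{FK,Zuc}. That result does not apply directly to FCCs, whose graphs are geometric: two messages are adjacent when they are within distance $2t$ and have different function values. The usual embeddings of a graph in a Hamming space make $t$ grow at least linearly with the degree. Since the redundancy is $\Omega(t)$, the logarithm of the chromatic number is then hidden. We therefore replace the graph by a much larger \textit{lift}, which is still hard to color and which can be embedded with $t$ independent of the degree. Our contributions are as follows.
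\begin{itemize}
\item Suppose that $f$ is given by its full table and that $t$ is fixed. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm approximates the optimal redundancy within a factor smaller than $\lfloor t/b\rfloor/8$ for the $b$-symbol distance, or smaller than $t/8$ for the sum-rank distance. This has content for $t\ge9b$ and $t\ge9$, respectively. It holds over every finite field, and for functions whose number of values does not grow with the message length.
\item Suppose that $f$ is given by the list of its nonzero values. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factor is attainable in polynomial time for any fixed $t\ge b$ under the $b$-symbol distance, or any fixed $t\ge1$ under the sum-rank distance. This covers binary codes for a single Hamming error.
\end{itemize}
For comparison, we record that the classical packing and greedy arguments determine the optimal redundancy of a linear function up to a factor independent of $t$, when $t$ is at least $b$ or the matrix size. Under ETH, the step from linear to arbitrary functions therefore entails a loss of accuracy that no tractable bound avoids.

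The proof starts from the almost-linear-size PCP theorem of Moshkovitz and Raz \cite{MR}. The coloring problem in Section \ref{sec:system} adapts known ideas: the conflict graph of \cite{FGLSS}, the test of \cite{ST} over a large prime field (see also \cite{Eng}), its analysis in \cite{HW}, and the covering method of \cite{FK,Khot}. The main new step is the lifting in Sections \ref{sec:lift} and \ref{sec:words}. It uses the cylinder intersections of \cite{BNS}. Its replacement argument is similar in spirit to densification \cite{CFZ} and to secret sharing against colluding parties \cite{KMS}.

\subsection{Organization}
Section \ref{sec:prelim} collects the definitions and the results that we quote. Section \ref{sec:b} builds the reduction, proves the hardness theorems for the $b$-symbol distance, and then considers linear functions. Section \ref{sec:sr} does the same for the sum-rank distance. Section \ref{sec:concl} states what remains open.

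\noindent\textit{Notations:} We write $[N]=\{1,\dots,N\}$, and $d_H$ for the Hamming distance. The word $z_{-i}$ is $z$ with its $i$th coordinate deleted. The chromatic and independence numbers of a graph $G$ are $\chi(G)$ and $\alpha(G)$. The indicator of a statement is $\mathbb{I}[\cdot]$, and expectations are uniform unless stated otherwise. The parameters $q,b,m,t$ are fixed. In a reduction, \textit{bounded} means bounded by a constant that does not depend on the input formula.

\section{Preliminaries}\label{sec:prelim}
We recall the two distances and the definition of an FCC, say what it means to approximate the optimal redundancy, and state the form of the PCP theorem that we need.

\subsection{$b$-symbol distance}
\begin{defn}[$b$-symbol distance \cite{YBS}]
Let $\mathbf{x},\mathbf{y}\in\F_q^N$ with $N\ge b$. Among the $N$ windows of $b$ cyclically consecutive positions, $d_b(\mathbf{x},\mathbf{y})$ counts those on which $\mathbf{x}$ and $\mathbf{y}$ differ.
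\end{defn}
In this setting the symbol alphabet is $\cA=\F_q$, and $d_H\le d_b\le b\,d_H$.

\subsection{Sum-rank distance}
\begin{defn}[Sum-rank distance \cite{BGR}]
For $\mathbf{X},\mathbf{Y}\in(\F_q^{m\times m})^N$, let $d_{srk}(\mathbf{X},\mathbf{Y})=\sum_{i=1}^N\operatorname{rk}(\mathbf{X}_i-\mathbf{Y}_i)$.
\end{defn}
In this setting $\cA=\F_q^{m\times m}$, and $d_H\le d_{srk}\le m\,d_H$, where $d_H$ counts unequal blocks. Both $b=1$ and $m=1$ give the Hamming distance. Throughout, $\log$ has base $|\cA|$.

\subsection{Function-correcting codes under the two distances}
\begin{defn}[FCC and optimal redundancy \cite{LBWY,AAY,KR}]
Let $d$ be $d_b$ or $d_{srk}$, and let $f$ be a function on $\cA^k$. An encoding $\Enc(\mathbf{x})=(\mathbf{x},\mathbf{p}(\mathbf{x}))$ with $\mathbf{p}:\cA^k\to\cA^r$ is an FCC for $f$ if $f(\mathbf{x})\ne f(\mathbf{y})$ implies $d(\Enc(\mathbf{x}),\Enc(\mathbf{y}))\ge2t+1$. The least such $r$ is written $r_b^f(k,t)$ or $r_{srk}^f(m,k,t)$.
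\end{defn}

\begin{defn}[Approximation]
An algorithm approximates the optimal redundancy $r$ within a factor $A\ge1$ if, for every $k$ and $f$, it outputs a number $\hat r$ with $\hat r\le r\le A\hat r$. In the \emph{table model}, its input consists of all $|\cA|^k$ values of $f$. In the \emph{list model}, $f$ is integer valued and the input consists of the pairs $(\mathbf{x},f(\mathbf{x}))$ with $f(\mathbf{x})\ne0$.
\end{defn}
A lower bound, an upper bound or a code construction that is always within a factor $A$ of optimal gives such an approximation.

Let $N_H(K)$ be the least length of a code over $\cA$ with $K$ words and minimum Hamming distance at least $2t+1$. By the Gilbert--Varshamov argument, any $r>2t$ with $|\cA|^r\ge K\binom{r}{2t}|\cA|^{2t}$ is long enough. This gives the following standard estimates.
\begin{lem}\label{lem:GV}
We have $N_H(K)=O(t+\log K)$ with an absolute implied constant. For fixed $t$ and $\cA$, we have $N_H(K)=(1+o(1))\log K$ as $K\to\infty$.
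\end{lem}

Our hard functions are obtained from the following objects over a large alphabet.
\begin{defn}[Labeled set]
A labeled set is a pair $(S,g)$ with $S\subseteq[Q]^D$ and $g:S\to[T]$. For an integer $\theta\ge1$, the graph $\Gamma_\theta(S,g)$ has vertex set $S$, and $z,z'$ are adjacent if $g(z)\ne g(z')$ and $d_H(z,z')\le\theta$.
\end{defn}
\begin{example}
Let $S=\{11,12,13,23\}\subseteq[3]^2$, with labels $1,1,2,3$ in this order. The edges of $\Gamma_1(S,g)$ join $13$ to the other three words. The words $11$ and $12$ are at distance one, but they are not adjacent because their labels agree.
\end{example}

\subsection{Label cover and the Exponential Time Hypothesis}
A \textit{formula} means an instance of 3SAT, and $n$ always denotes its size. ETH asserts that 3SAT needs time exponential in the number of variables. By the sparsification lemma, it implies that there is no algorithm for 3SAT with running time $2^{O(n^c)}$ for a constant $c<1$ \cite{IPZ}. We use only this consequence.

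A \textit{label cover instance} consists of a bipartite multigraph with sides $U$ and $W$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\sigma:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\sigma(w))=\sigma(u)$. The \textit{value} of the instance is the largest fraction of edges satisfied by one labeling.

\begin{lem}[\cite{MR}; see also {\cite[Theorem 1.2]{BMV}}]\label{lem:MR}
For every $\epsilon>0$, a deterministic polynomial-time algorithm maps formulas to label cover instances of size at most $n^{1+o(1)}$ with a bounded alphabet. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\epsilon$.
\end{lem}

The next lemma is the usual degree reduction \cite{MR,DH}. We include its short proof.
\begin{lem}\label{lem:LC}
In Lemma \ref{lem:MR}, the multigraph can be taken to be regular and of bounded degree.
\end{lem}
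\begin{IEEEproof}
Apply Lemma \ref{lem:MR} with $\epsilon/2$, and let $\epsilon'=\epsilon/(4\sqrt{|\Sigma|})$. For some constant $d$, one can construct in polynomial time, on any number of vertices, a $d$-regular multigraph whose normalized adjacency matrix has norm at most $\epsilon'$ on vectors of mean zero \cite[Ch.~21]{AB}. For each old vertex $v$, place such an expander on the \textit{cloud} $\{(v,e):e\ni v\}$. The clouds form the new vertex set. For each old edge $e=(u,w)$, join each of the $d$ expander neighbors of $(u,e)$ to each of the $d$ expander neighbors of $(w,e)$, using the map $\pi_e$. The result is $d^2$-regular, and value $1$ is preserved.

Fix a labeling of the new instance. Let $P_v$ be the distribution of the labels in the cloud of $v$, and let $P_{v,e}$ be their distribution on the neighbors of $(v,e)$. Expansion gives $\E_{e\ni v}(P_{v,e}(\sigma)-P_v(\sigma))^2\le\epsilon'^2P_v(\sigma)$ for each $\sigma\in\Sigma$. Hence $\E_{e\ni v}\|P_{v,e}-P_v\|_1\le\epsilon/4$. The fraction of satisfied edges is therefore at most $\epsilon/2$ plus the expected fraction satisfied in the old instance when each $v$ independently draws a label from $P_v$. If the formula is unsatisfiable, the total is at most $\epsilon$.
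\end{IEEEproof}

\section{Hardness of Approximation for FCCs under $b$-symbol distance}\label{sec:b}
We first construct graphs whose chromatic number is hard to estimate and in which each vertex is tied to only $J$ objects. We then lift these graphs and turn them into labeled sets. These steps do not involve the channel, and they are used again in Section \ref{sec:sr}. The main results of this section are Theorems \ref{thm:b} and \ref{thm:blist}.

\subsection{A coloring problem with few registers per vertex}\label{sec:system}
\begin{defn}[$J$-system]
Let $R$ be a prime. A $J$-system has $J$ disjoint finite sets $\mathcal{X}_1,\dots,\mathcal{X}_J$ of \emph{registers}, each register having finitely many addresses, and a finite set $V$ of \emph{claims}. A claim names one register in each $\mathcal{X}_j$ and prescribes values in $\F_R$ at some addresses of these registers. Different claims may carry the same data.

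Two distinct claims are \emph{near} if they name a common register. They \emph{conflict} if they prescribe different values at the same address of the same register. The system has \emph{bounded degree} if each register is named by a bounded number of claims. It is \emph{simple} if near claims share exactly one register.
\end{defn}
We write $G$ for the conflict graph on $V$. A \textit{filling} gives a value to every address of every register. A set of claims is independent in $G$ exactly when one filling satisfies all of them.

\begin{lem}\label{lem:system}
Fix $J\ge2$ and a prime $R$. A deterministic polynomial-time algorithm maps formulas to $J$-systems of bounded degree with at most $n^{1+o(1)}$ claims, such that $\chi(G)\le(J^2+1)R^{2J}$ if the formula is satisfiable, and $\alpha(G)\le\frac12R^{-J^2}|V|$ otherwise.
\end{lem}
\begin{IEEEproof}
\textit{Construction.} Let $M=J^2+1$, and apply Lemma \ref{lem:LC} with $\epsilon$ so small that $J\sqrt{M}\,\epsilon^{1/4}\le R^{-J^2}$. Let $Y=\F_R^{\Sigma\times[M]}$, with all-one vector $\mathbf{1}$. For $x\in Y$, define $x\circ\pi\in Y$ by $(x\circ\pi)(\sigma,v)=x(\pi(\sigma),v)$.

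Take $\mathcal{X}_j=\{j\}\times W$. The addresses of a register are the pairs $(i,y)$, where $0\le i\le J$ and $y\in Y$ has first entry zero. A filling is then the same as a family of tables $B_{j,w,i}:Y\to\F_R$ with
\begin{equation}\label{eq:fold}
B_{j,w,i}(y+c\mathbf{1})=B_{j,w,i}(y)+c\qquad(y\in Y,\ c\in\F_R).
\end{equation}
Prescribing one entry of a table amounts to prescribing one address.

A \textit{noise vector} $\mu\in Y$ is generated as follows. Independently for each $\sigma\in\Sigma$, choose a uniform $v\in[M]$, give $\mu(\sigma,v)$ a uniform value, and set the other entries of row $\sigma$ to zero. A \textit{seed} records the following independent choices: a vertex $u\in U$, edges $e_j=(u,w_j)$ at $u$, vectors $x_i,y_j\in Y$, and the choices that generate noise vectors $\mu_{j,i}$, for $i,j\in[J]$. By regularity, all seeds are equally likely. For every seed and all $\beta,\gamma\in\F_R^J$, create the claim
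\begin{equation}\label{eq:claim}
B_{j,w_j,0}(y_j)=\beta_j,\qquad B_{j,w_j,i}(y_j+x_i\circ\pi_{e_j}+\mu_{j,i})=\beta_j+\gamma_i\qquad(i,j\in[J]).
\end{equation}
It names the registers $(j,w_j)$ and reads each of their tables once. There are $O(|U|)$ claims, and the degree is bounded.

\textit{Satisfiable formulas.} Let the labeling $\sigma$ satisfy all edges. For $v\in[M]$ and $\beta',\gamma'\in\F_R^J$, consider the filling
\[
B_{j,w,0}(y)=y(\sigma(w),v)+\beta'_j,\qquad B_{j,w,i}(y)=y(\sigma(w),v)+\beta'_j+\gamma'_i\quad(i\ge1).
\]
Take any claim. Each of the $J^2$ rows $\mu_{j,i}(\sigma(w_j),\cdot)$ has at most one nonzero entry, so they all vanish in some column $v$. Choose this $v$, together with $\beta'_j=\beta_j-y_j(\sigma(w_j),v)$ and $\gamma'_i=\gamma_i-x_i(\sigma(u),v)$. The resulting filling satisfies \eqref{eq:claim}. Thus $MR^{2J}$ independent sets cover $V$.

\textit{Unsatisfiable formulas.} Fix a filling and write $\mathbf{x}=(x_1,\dots,x_J)$. For a random edge $e=(u,w)$ at $u$, a random $y\in Y$ and independent noise vectors $\mu_i$, let
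\[
P_j(u,\mathbf{x},\gamma)=\Pr\big[B_{j,w,i}(y+x_i\circ\pi_e+\mu_i)-B_{j,w,0}(y)=\gamma_i\text{ for all }i\in[J]\big].
\]
Given $u$, $\mathbf{x}$ and $\gamma$, the choices for different $j$ are independent. Also, a seed determines the only possible $\beta$. Hence the fraction of satisfied claims equals
\begin{equation}\label{eq:frac}
R^{-J}\,\E_{u,\mathbf{x},\gamma}\prod_{j=1}^JP_j(u,\mathbf{x},\gamma).
\end{equation}
Let $\omega$ be a primitive complex $R$th root of unity. Then $P_j=R^{-J}\sum_{\lambda\in\F_R^J}\omega^{-\lambda\cdot\gamma}\Theta_{j,\lambda}$, where
\[
\Theta_{j,\lambda}(u,\mathbf{x})=\E_{e,y,\mu_1,\dots,\mu_J}\ \omega^{\sum_i\lambda_i\left(B_{j,w,i}(y+x_i\circ\pi_e+\mu_i)-B_{j,w,0}(y)\right)}.
\]
Clearly $\Theta_{j,0}=1$. We show below that
\begin{equation}\label{eq:bias}
\E_{u,\mathbf{x}}|\Theta_{j,\lambda}|^2\le M\sqrt\epsilon\qquad\text{for }\lambda\ne0.
\end{equation}
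It follows that $\E|P_j-R^{-J}|\le\sqrt M\epsilon^{1/4}$. Since all $P_j$ lie in $[0,1]$, we get $\E\prod_jP_j\le R^{-J^2}+J\sqrt M\epsilon^{1/4}\le2R^{-J^2}$. As $R^{-J}\le1/4$, the quantity \eqref{eq:frac} is at most $\frac12R^{-J^2}$, as required.

To prove \eqref{eq:bias}, assume by symmetry that $\lambda_1\ne0$, and fix $x_2,\dots,x_J$. Expand
\[
F_w(y)=\omega^{\lambda_1B_{j,w,1}(y)}=\sum_{\xi\in Y}\hat F_w(\xi)\,\omega^{\xi\cdot y}.
\]
Parseval's identity gives $\sum_\xi|\hat F_w(\xi)|^2=1$. By \eqref{eq:fold}, $\hat F_w(\xi)=0$ unless $\xi\cdot\mathbf{1}=\lambda_1$, and we restrict all sums to such $\xi$. Let $|\xi|\ge1$ be the number of nonzero rows of $\xi$. The number $\nu(\xi)=\E_\mu\omega^{\xi\cdot\mu}$ is the product, over all rows of $\xi$, of the fraction of zero entries in the row. Therefore
\begin{equation}\label{eq:noise}
0\le\nu(\xi)^2\le\nu(\xi)\le(1-1/M)^{|\xi|}\le M/|\xi|.
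\end{equation}
Collect the remaining factors of $\Theta_{j,\lambda}$ in
\[
C_e(y)=\omega^{-(\lambda_1+\dots+\lambda_J)B_{j,w,0}(y)}\prod_{i\ge2}\E_{\mu}\,\omega^{\lambda_iB_{j,w,i}(y+x_i\circ\pi_e+\mu)}.
\]
This function does not depend on $x_1$, and $|C_e|\le1$. Define $(\pi\xi)(\sigma',v)=\sum_{\sigma:\pi(\sigma)=\sigma'}\xi(\sigma,v)$, so that $\xi\cdot(x\circ\pi)=(\pi\xi)\cdot x$. Then
\[
\Theta_{j,\lambda}=\E_{e\ni u}\sum_\xi\hat F_w(\xi)\,\hat C_e(-\xi)\,\nu(\xi)\,\omega^{(\pi_e\xi)\cdot x_1}.
\]
Let $e=(u,w)$ and $e'=(u,w')$ be independent edges at $u$. Averaging $|\Theta_{j,\lambda}|^2$ over $x_1$ leaves only the pairs $\xi,\xi'$ with $\pi_e\xi=\pi_{e'}\xi'$. The Cauchy--Schwarz inequality, the bound $\sum_\xi|\hat C_e(\xi)|^2\le1$ and \eqref{eq:noise} now give
\begin{equation}\label{eq:CS}
\E_{x_1}|\Theta_{j,\lambda}|^2\le M\,\E_{e,e'}\sqrt{X_{e,e'}},\qquad X_{e,e'}=\sum_{\pi_e\xi=\pi_{e'}\xi'}\frac{|\hat F_w(\xi)|^2\,|\hat F_{w'}(\xi')|^2}{|\xi|\,|\xi'|}.
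\end{equation}
Consider the following random labeling. To label $w$, draw $\xi$ with probability $|\hat F_w(\xi)|^2$ and take the index of a uniformly chosen nonzero row. To label $u$, choose an edge $e'=(u,w')$, draw a fresh label for $w'$ in the same way, and apply $\pi_{e'}$. If $\pi_e\xi=\pi_{e'}\xi'$, then this vector is nonzero, because its entries sum to $\lambda_1$. So there are nonzero rows $\sigma$ of $\xi$ and $\sigma'$ of $\xi'$ with $\pi_e(\sigma)=\pi_{e'}(\sigma')$. The expected fraction of satisfied edges is thus at least $\E_{u,e,e'}X_{e,e'}$, which must then be at most $\epsilon$. Jensen's inequality and \eqref{eq:CS} give \eqref{eq:bias}.
\end{IEEEproof}

We next make the system simple, by a sparsification of the kind used in \cite{FV,Kun}.
\begin{lem}\label{lem:simple}
Lemma \ref{lem:system} holds with the further requirements that the system is simple and that $G$ is nonempty with minimum degree at least two, if the bound on $\alpha(G)$ is relaxed to $R^{-J^2}|V|$.
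\end{lem}
\begin{IEEEproof}
Let $\zeta=\frac12R^{-J^2}$. Greedily choose $\tau:V\to[T]$, with $T$ bounded, so that near claims have different colors. We need a constant $s$ and disjoint nonempty families $\mathcal{T}_1,\dots,\mathcal{T}_T\subseteq[s]^J$ of equal size with two properties.
\begin{enumerate}
\item Two distinct tuples in the union of the families agree in at most one position.
\item For every box $\mathcal{B}=\mathcal{B}_1\times\dots\times\mathcal{B}_J\subseteq[s]^J$, at most a fraction $|\mathcal{B}|/s^J+\zeta$ of each family lies in $\mathcal{B}$.
\end{enumerate}
Draw $\lceil2J/\zeta^2\rceil s$ independent uniform tuples for each family. By Hoeffding's inequality, property 2) holds with $\zeta/2$ in place of $\zeta$, except with probability $T2^{Js}e^{-Js}$. As $s\to\infty$, the expected number of pairs of draws that agree in two positions is $O(1)$. So for some outcome, deleting the same number $O(1)$ of draws from each family gives 1). The deletions change all fractions by $O(1/s)$, and 2) follows for large $s$. The families do not depend on the formula and are built into the algorithm.

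Replace each register $X$ by copies $(X,1),\dots,(X,s)$. Replace a claim $a$ that names $X_1,\dots,X_J$ by the claims $(a,\mathbf{i})$ with $\mathbf{i}\in\mathcal{T}_{\tau(a)}$. The claim $(a,\mathbf{i})$ makes the prescriptions of $a$ on $(X_1,i_1),\dots,(X_J,i_J)$. If $(a,\mathbf{i})$ and $(a',\mathbf{i}')$ are near, then either $a=a'$ or $\tau(a)\ne\tau(a')$. In both cases $\mathbf{i}\ne\mathbf{i}'$, so the new system is simple by 1). New conflicts project to old conflicts, so the chromatic number does not increase.

Given a filling of the new system, $(a,\mathbf{i})$ is satisfied exactly when $\mathbf{i}$ lies in a certain box $\mathcal{B}(a)$. Fill each old register from one of its copies, chosen uniformly and independently. This satisfies $a$ with probability $|\mathcal{B}(a)|/s^J$. By 2), the ratio $\alpha(G)/|V|$ has increased by at most $\zeta$.

Finally, as long as possible, delete an isolated claim, or a claim of degree one together with its neighbor. Each step lowers $\alpha(G)$ by exactly one and $|V|$ by at most two. Since $R^{-J^2}<1/2$, the inequality $\alpha(G)\le R^{-J^2}|V|$ is preserved, and a graph that satisfies it is never emptied. If the graph is emptied, the formula is therefore satisfiable. In that case, output three claims that conflict pairwise on one register and share no other register.
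\end{IEEEproof}

\subsection{Lifting a graph to a Hamming space}\label{sec:lift}
The lift assigns an edge color of $G$ to every axis-parallel line of $[s]^\ell$. A vertex $a$ is then represented by points all of whose lines carry colors of edges at $a$. We need the assignment to be pseudorandom in the following sense.

Let $\ell\ge2$. A \textit{cylinder product} on $[s]^{\ell-1}$ is a product $\psi_1\cdots\psi_{\ell-1}$, where $\psi_i$ takes values in $\{0,1\}$ and does not depend on the $i$th coordinate. Let $\cC$ be the convex hull of the cylinder products. It also contains all such products with $[0,1]$-valued factors.

\begin{defn}[Uniform map]
For $h:[s]^{\ell-1}\to[K]$ and $\kappa\in[K]$, let $H_\kappa(y)=K\cdot\mathbb{I}[h(y)=\kappa]$. The map $h$ is \emph{$\delta$-uniform} if
\begin{equation}\label{eq:uniform}
\big|\E_y\,(H_\kappa(y)-1)\max\{\Psi(y),\Psi'(y)\}\big|\le\delta\qquad\text{for all }\kappa\in[K]\text{ and }\Psi,\Psi'\in\cC.
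\end{equation}
\end{defn}

\begin{lem}\label{lem:uniform}
If $0<\delta<1$ and $s\ge100\,\ell\,(K/\delta)^4$, then a uniformly random $h$ is $\delta$-uniform with probability at least $3/4$.
\end{lem}
\begin{IEEEproof}
Let $n_0=\lceil16K^2/\delta^2\rceil$, and let $\cC_0$ be the set of averages of $n_0$ cylinder products. Then $|\cC_0|\le2^{n_0\ell s^{\ell-2}}$. Each $\Psi\in\cC$ is the mean of a random cylinder product. Averaging $n_0$ independent samples shows that some $\Psi_0\in\cC_0$ has $\E_y|\Psi-\Psi_0|\le1/(2\sqrt{n_0})\le\delta/(8K)$. Since $|H_\kappa-1|\le K$, replacing both $\Psi$ and $\Psi'$ in this way changes the left side of \eqref{eq:uniform} by at most $\delta/4$. It suffices to obtain the bound $\delta/2$ on $\cC_0$.

For fixed $\kappa,\Psi,\Psi'$, the expectation in \eqref{eq:uniform} is an average of $s^{\ell-1}$ independent variables of mean zero, each confined to an interval of length $K$. By Hoeffding's inequality and a union bound, the probability of failure is at most
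\[
2K\cdot2^{2n_0\ell s^{\ell-2}}\exp\left(-\frac{\delta^2s^{\ell-1}}{2K^2}\right)\le2K\exp\left(-\frac{26\,\ell K^2}{\delta^2}\right)<\frac14 .
\]
\end{IEEEproof}

Let $c$ be a proper edge coloring of a graph $G$ with colors in $[K]$, and let $\Omega_a$ be the set of colors at the vertex $a$. Given $h$, put
\begin{equation}\label{eq:Z}
Z_a=\big\{z\in[s]^\ell:\ h(z_{-i})\in\Omega_a\text{ for all }i\in[\ell],\ \ h(z_{-1})\ne h(z_{-2})\big\}.
\end{equation}
The \textit{lift} $\widetilde G$ has vertices $(a,z)$ with $z\in Z_a$. Two vertices $(a,z)$ and $(a',z')$ are adjacent if $aa'$ is an edge of $G$ and $d_H(z,z')\le1$. For every $h$, projection to $G$ gives $\chi(\widetilde G)\le\chi(G)$. The following lemma gives a bound in the other direction.

\begin{lem}[Lifting lemma]\label{lem:lift}
Let $0<\eta\le1/3$. Suppose that $G$ has $N\ge1$ vertices, that all degrees lie between $2$ and $\Delta$, and that $\alpha(G)\le\eta N$. If $(1-1/\Delta)^{\ell/2}<\eta$ and $h$ is $\delta$-uniform with $\delta=\eta/(\ell\Delta K^{\ell-1})$, then $\chi(\widetilde G)\ge1/(9\eta)$.
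\end{lem}
\begin{IEEEproof}
Let $d_a=|\Omega_a|$ be the degree of $a$. Give $(a,z)$ the weight $(K/(d_as))^\ell$. We show that the total weight is at least $N/3$ and that every independent set has weight at most $3\eta N$.

\textit{Total weight.} The vertices above $a$ have total weight
\[
d_a^{-\ell}\sum_{\substack{\kappa_1,\dots,\kappa_\ell\in\Omega_a\\ \kappa_1\ne\kappa_2}}\E_z\prod_{i=1}^\ell H_{\kappa_i}(z_{-i}).
\]
In each term, replace the factors by $1$ one at a time. When the $i$th factor is replaced, the average over $z_i$ of the product of the other factors is a function of $z_{-i}$ that lies in $K^{\ell-1}\cC$. By \eqref{eq:uniform} with $\Psi=\Psi'$, the expectation changes by at most $K^{\ell-1}\delta$. So each term is at least $1-\eta$, and the weight above $a$ is at least $(1-1/d_a)(1-\eta)\ge1/3$.

\textit{Independent sets.} Let $I$ be independent in $\widetilde G$. Fix $i\in[\ell]$, $y\in[s]^{\ell-1}$ and an edge $e$ of $G$. At most one endpoint $a$ of $e$ has a vertex $(a,z)\in I$ with $z_{-i}=y$. Let $o_i(y,e)$ be that endpoint, or an arbitrary endpoint if there is none. Define
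\[
\phi_{i,a}(y)=\frac1{d_a}\sum_{e\ni a}H_{c(e)}(y)\,\mathbb{I}[o_i(y,e)=a]\in[0,K],\qquad
\mathcal{W}=\sum_a\E_z\prod_{i=1}^\ell\phi_{i,a}(z_{-i}).
\]
If $(a,z)\in I$, then $\phi_{i,a}(z_{-i})=K/d_a$ for every $i$. Hence the weight of $I$ is at most $\mathcal{W}$.

For $i=1,\dots,\ell$ in turn, we replace the functions $\phi_{i,a}$ by functions
\begin{equation}\label{eq:ideal}
\phi'_{i,a}(y)=\frac1{d_a}\big|\{e\ni a:\ o'_i(y,e)=a\}\big|\in[0,1],
\end{equation}
where $o'_i(y,e)$ is again an endpoint of $e$. At step $i$, write $y=z_{-i}$. Let $\Psi_a(y)$ be $1/d_a$ times the average over $z_i$ of the product of the other $\ell-1$ current factors for $a$. The factor with index $i'\ne i$ lies in $[0,K]$ and does not depend on $z_{i'}$, whether or not it has been replaced. Thus $\Psi_a\in K^{\ell-1}\cC$. The current value of $\mathcal{W}$ is
\begin{align*}
\sum_e\E_y\big[H_{c(e)}(y)\,\Psi_{o_i(y,e)}(y)\big]
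&\le\sum_{e=aa'}\E_y\big[H_{c(e)}(y)\max\{\Psi_a(y),\Psi_{a'}(y)\}\big]\\
&\le\sum_{e=aa'}\E_y\max\{\Psi_a(y),\Psi_{a'}(y)\}+\Delta NK^{\ell-1}\delta .
\end{align*}
Let $o'_i(y,e)$ be an endpoint that attains the maximum. The last sum is then exactly the value of $\mathcal{W}$ after the replacement \eqref{eq:ideal}. The $\ell$ error terms add up to $\eta N$, so the weight of $I$ is at most
\begin{equation}\label{eq:final}
\E_z\sum_a\prod_{i=1}^\ell\phi'_{i,a}(z_{-i})+\eta N.
\end{equation}

Now fix $z$ and an edge $e$. One endpoint $a$ of $e$ differs from $o'_i(z_{-i},e)$ for at least $\ell/2$ indices $i$. For each of these, $\phi'_{i,a}(z_{-i})\le1-1/\Delta$. So the product for $a$ in \eqref{eq:final} is less than $\eta$. It follows that the vertices whose product is at least $\eta$ form an independent set of $G$. The sum over $a$ is therefore at most $\alpha(G)+\eta N\le2\eta N$, and \eqref{eq:final} is at most $3\eta N$.
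\end{IEEEproof}

\subsection{From lifted graphs to labeled sets}\label{sec:words}
\begin{lem}\label{lem:labeled}
Fix integers $\theta\ge1$ and $J\ge2$, and a prime $R$. In each of the two cases below, a polynomial-time algorithm maps formulas to labeled sets $(S,g)$, with $D$ and $T$ bounded, such that
\begin{equation}\label{eq:gap}
\chi(\Gamma_\theta(S,g))\ \begin{cases}\le(J^2+1)R^{2J},&\text{if the formula is satisfiable},\\ \ge R^{J^2}/9,&\text{otherwise}.\end{cases}
\end{equation}
\begin{enumerate}
\item[(a)] If $J=\lceil\theta/L\rceil$ for an integer $L\ge4$, the algorithm is deterministic and $Q\le n^{2/(L-1)+o(1)}$.
\item[(b)] For arbitrary $\theta$ and $J$, the algorithm is randomized, $Q$ is polynomial in $n$, and \eqref{eq:gap} holds with probability at least $3/4$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Take the simple system of Lemma \ref{lem:simple}, with $N$ claims. Let $\Delta$ be a constant bound on the degrees of $G$, let $\eta=R^{-J^2}$, and choose a constant $\ell$ as in Lemma \ref{lem:lift}. Choose $\tau:V\to[T]$, with $T$ bounded, so that near claims have different colors. In both cases we make $\Gamma_\theta(S,g)$ isomorphic to a lift $\widetilde G$. Then \eqref{eq:gap} follows from Lemmas \ref{lem:simple} and \ref{lem:lift} whenever $h$ is $\delta$-uniform.

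(a) Color the edges of $G$ so that two distinct edges have different colors whenever an endpoint of one equals, or is near, an endpoint of the other. A greedy coloring uses a bounded number $K$ of colors. Hence $\delta$ and $s$ are constants, and a $\delta$-uniform map $h$, which exists by Lemma \ref{lem:uniform}, can be built into the algorithm.

We assign to each claim a word $\Phi(a)$ of length $\theta-1+L$ such that, for $a\ne a'$,
\begin{equation}\label{eq:names}
d_H(\Phi(a),\Phi(a'))\ \begin{cases}=\theta-1,&\text{if $a$ and $a'$ are near},\\ \ge\theta+1,&\text{otherwise}.\end{cases}
\end{equation}
Give every register a block of $L$ symbols, and every claim a private block of $\theta-1-(J-1)L\ge0$ symbols. The word $\Phi(a)$ consists of the blocks of the $J$ registers of $a$, in order, followed by its private block. Each symbol is a pair. In a private block, the first component is $\tau(a)$. In a register block, it is the color of the register, where registers are colored so that distinct registers named by two near claims have different colors. Boundedly many colors suffice. Near claims share exactly one register, so their words agree on one block of length $L$ and differ everywhere else. This is the first line of \eqref{eq:names}.

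Choose all second components independently and uniformly from $[Q_0]$. Distinct claims that are not near have no block in common. Their words agree in at least $L-1$ positions with probability at most $2^{\theta+L}Q_0^{1-L}$. For some $Q_0=O(N^{2/(L-1)})$, the expected number of such pairs is less than one. Each event involves boundedly many symbols, so the method of conditional expectations finds a choice with no such pair in polynomial time. This gives the second line of \eqref{eq:names}.

Let $S=\{(\Phi(a),z):a\in V,\ z\in Z_a\}$ and $g(\Phi(a),z)=\tau(a)$. These words are distinct because $\theta>L$, and the alphabet has size $O(Q_0)$. Adjacent vertices of $\widetilde G$ give words with different labels at distance at most $\theta$. Conversely, suppose that $(\Phi(a),z)$ and $(\Phi(a'),z')$ have different labels and distance at most $\theta$. Then $a\ne a'$, and \eqref{eq:names} shows that $a,a'$ are near and that $z_{-i}=z'_{-i}$ for some $i$. By \eqref{eq:Z}, the color $h(z_{-i})$ appears on an edge at $a$ and on an edge at $a'$. By the choice of the coloring, these edges coincide. So $aa'$ is an edge, and $\Gamma_\theta(S,g)\cong\widetilde G$.

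(b) Give every edge of $G$ its own color. Then $K$, $1/\delta$, $s=\lceil100\ell(K/\delta)^4\rceil$ and $s^\ell$ are polynomial in $n$. Choose $h$ at random. By Lemma \ref{lem:uniform}, it is $\delta$-uniform with probability at least $3/4$. If $z\in Z_a$, then $h(z_{-1})$ and $h(z_{-2})$ are two distinct edges at $a$, and they determine $a$. So the sets $Z_a$ are disjoint. If $z\in Z_a$ and $z'\in Z_{a'}$ satisfy $a\ne a'$ and $z_{-i}=z'_{-i}$, then the edge $h(z_{-i})$ is $aa'$. Label $Z_a$ by $\tau(a)$, and form $S$ from $\bigcup_aZ_a$ by repeating each coordinate $\theta$ times. Then $\Gamma_\theta(S,g)\cong\widetilde G$.
\end{IEEEproof}

\subsection{Hardness for arbitrary functions under $b$-symbol distance}
Let $(S,g)$ be a labeled set, and put $k=bQD$. For $z\in[Q]^D$, let $\iota(z)\in\F_q^k$ have a one in position $b((i-1)Q+z_i)$ for each $i\in[D]$, and zeros elsewhere. Define $f:\F_q^k\to\{0,1,\dots,T\}$ by
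\begin{equation}\label{eq:f}
f(\iota(z))=g(z)\quad(z\in S),\qquad f(\mathbf{x})=0\quad(\mathbf{x}\notin\iota(S)).
\end{equation}
\begin{example}
For $b=Q=D=2$, we have $\iota(1,2)=(0,1,0,0,0,0,0,1)$ and $\iota(2,2)=(0,0,0,1,0,0,0,1)$. Their $2$-symbol distance is $4=2b$.
\end{example}

\begin{lem}\label{lem:embed}
Let $t\ge b$, $\theta=\lfloor t/b\rfloor$ and $\chi=\chi(\Gamma_\theta(S,g))$. The function \eqref{eq:f} satisfies
\[
\log\chi\le r_b^f(k,t)\le N_H(\chi+1).
\]
\end{lem}
\begin{IEEEproof}
The messages $\iota(z)$ and $\iota(z')$ differ in $2d_H(z,z')$ positions. In a word of any length $k+r$, each of these positions lies in $b$ windows, and no window contains two of them. Hence, for every parity map $\mathbf{p}$,
\begin{equation}\label{eq:dist}
d_b\big(\Enc(\iota(z)),\Enc(\iota(z'))\big)\ge2b\,d_H(z,z'),
\end{equation}
with equality when the two parities agree. If $z,z'$ are adjacent in $\Gamma_\theta(S,g)$, the right side is at most $2t$. An FCC must then give them different parities, and so $|\cA|^r\ge\chi$.

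For the upper bound, take a proper coloring of $\Gamma_\theta(S,g)$ with $\chi$ colors, and use one more color for all messages outside $\iota(S)$. Encode the colors by words of length $N_H(\chi+1)$ at pairwise Hamming distance at least $2t+1$, and use these words as parities. Messages of different colors are far enough apart because $d_b\ge d_H$. Two messages with the same color and different function values are of the form $\iota(z),\iota(z')$ with $d_H(z,z')\ge\theta+1$. By \eqref{eq:dist}, their codewords are at distance at least $2b(\theta+1)>2t$.
\end{IEEEproof}

\begin{thm}\label{thm:b}
Fix $q$, $b$, $t$, an integer $L\ge4$ and a real number $A$ with $1\le A<\lfloor t/b\rfloor/(2L)$. There are a constant $\rho$ and a deterministic polynomial-time algorithm with the following property. Given a formula of size $n$, the algorithm lists the nonzero values of a function $f$ on $\F_q^k$, where $k\le n^{2/(L-1)+o(1)}$ and $|\mathrm{Im}(f)|$ is bounded, such that
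\begin{equation}\label{eq:main}
r_b^f(k,t)\ \begin{cases}\le\rho,&\text{if the formula is satisfiable},\\ >A\rho,&\text{otherwise}.\end{cases}
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\theta=\lfloor t/b\rfloor$ and $J=\lceil\theta/L\rceil$, so that $J>2A\ge2$. For a prime $R$, put $\rho=N_H\big((J^2+1)R^{2J}+1\big)$. By Lemma \ref{lem:GV},
\begin{equation}\label{eq:ratio}
\lim_{R\to\infty}\frac{\log(R^{J^2}/9)}{\rho}=\frac{J}{2}>A.
\end{equation}
Fix a prime $R$ for which this ratio exceeds $A$. Apply Lemma \ref{lem:labeled}(a) and define $f$ by \eqref{eq:f}. Then $k=bQD$ has the stated size, and \eqref{eq:main} follows from \eqref{eq:gap} and Lemma \ref{lem:embed}.
\end{IEEEproof}

The message length in Theorem \ref{thm:b} is sublinear in $n$, so the whole table of $f$ can be written down in subexponential time. This yields the following corollary.
\begin{cor}\label{cor:b}
Assume ETH, and fix $q$, $b$, $t$ and an integer $C\ge1$. In the table model, no algorithm with running time $2^{O(k^C)}$ approximates $r_b^f(k,t)$ within a factor $A<\lfloor t/b\rfloor/(4C+4)$. In particular, no algorithm running in time polynomial in $q^k$ attains a factor smaller than $\lfloor t/b\rfloor/8$.
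\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:b} with $L=2C+2$, write down the table of $f$, and compute $\hat r$. By \eqref{eq:main}, the formula is satisfiable if and only if $\hat r\le\rho$. The total time is $\exp(n^{2C/(2C+1)+o(1)})$, contrary to ETH.
\end{IEEEproof}

In the list model, the restriction on the factor disappears.
\begin{thm}\label{thm:blist}
Fix $q$, $b$, $t\ge b$ and any $A\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $r_b^f(k,t)$ within the factor $A$ in the list model.
\end{thm}
\begin{IEEEproof}
Take any integer $J>2A$, and choose $R$ and $\rho$ by \eqref{eq:ratio}. Lemma \ref{lem:labeled}(b) with $\theta=\lfloor t/b\rfloor$, followed by Lemma \ref{lem:embed}, gives a list of polynomial size for which \eqref{eq:main} holds with probability at least $3/4$. Comparing $\hat r$ with $\rho$ then decides 3SAT with that probability.
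\end{IEEEproof}

The Plotkin-type bounds of \cite{LBWY,AAY} and the simplified bound of \cite{SUR} can all be evaluated in time polynomial in $q^k$. Corollary \ref{cor:b} applies to them and to every refinement with this property, including linear and semidefinite programs that can be set up and solved in that time.

The reduction also limits lower bounds that are easy to check but possibly hard to find, such as the Plotkin-type bound for the best submatrix of the DRM. Suppose that, for some $A<\lfloor t/b\rfloor/8$, every $f$ had a certificate, checkable in time $2^{O(k)}$, of a lower bound at least $r_b^f(k,t)/A$. By Theorem \ref{thm:b} with $L=4$, every unsatisfiable formula would then have a refutation checkable in time $\exp(n^{2/3+o(1)})$.

\subsection{Approximation for linear functions under $b$-symbol distance}
The following proposition uses only the classical sphere-packing and greedy arguments. We include it to show that, under ETH, the hardness above cannot be obtained with linear functions.
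\begin{prop}\label{prop:b}
Let $t\ge b$, and let $f$ be a nonzero linear function on $\F_q^k$. Let $\mathcal{B}$ be the set of messages of Hamming weight at most $\lfloor t/b\rfloor$. Then
\[
\hat r=\max\{t/b,\ \log|f(\mathcal{B})|\}\quad\text{satisfies}\quad\hat r\le r_b^f(k,t)\le O(b)\,\hat r,
\]
with an absolute implied constant.
\end{prop}
\begin{IEEEproof}
Some two messages at Hamming distance one have different values. Hence $b(r+1)\ge2t+1$, and $r\ge t/b$. Two messages in $\mathcal{B}$ with equal parities have codewords at distance at most $2t$, so $|\cA|^r\ge|f(\mathcal{B})|$.

Every vector of Hamming weight at most $2t$ is a sum of $4b$ elements of $\mathcal{B}$. The set $\mathcal{D}$ of images of these vectors thus has at most $|f(\mathcal{B})|^{4b}$ elements. Color $\mathrm{Im}(f)$ greedily with $|\mathcal{D}|$ colors, so that values whose difference lies in $\mathcal{D}\setminus\{0\}$ have different colors. Encode the color of $f(\mathbf{x})$ with a code of Hamming distance $2t+1$. This is an FCC, and its redundancy is $O(t+b\log|f(\mathcal{B})|)$ by Lemma \ref{lem:GV}.
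\end{IEEEproof}

\section{Hardness of Approximation for FCCs under sum-rank distance}\label{sec:sr}
Only the last step of the reduction changes for the sum-rank distance. Let $(S,g)$ be a labeled set, put $k=QD$, and fix a matrix $\mathbf{M}\in\F_q^{m\times m}$ of rank one. Let $\iota(z)\in(\F_q^{m\times m})^k$ have the block $\mathbf{M}$ in position $(i-1)Q+z_i$ for each $i\in[D]$, and zero blocks elsewhere. Define $f$ by \eqref{eq:f}.

\begin{lem}\label{lem:embedsr}
Let $t\ge1$ and $\chi=\chi(\Gamma_t(S,g))$. Then $\log\chi\le r_{srk}^f(m,k,t)\le N_H(\chi+1)$.
\end{lem}
\begin{IEEEproof}
We have $d_{srk}(\iota(z),\iota(z'))=2d_H(z,z')$, and the sum-rank distance is additive over the message and the parity. Adjacent words give messages at distance at most $2t$, which need different parities. This proves the lower bound. For the upper bound, use the parities from the proof of Lemma \ref{lem:embed}. Messages of different colors are separated because $d_{srk}\ge d_H$. Messages with the same color and different function values are already at distance at least $2(t+1)$.
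\end{IEEEproof}

\begin{thm}\label{thm:sr}
Fix $q$, $m$ and $t\ge1$.
\begin{enumerate}
\item[(a)] Assume ETH, and let $C\ge1$ be an integer. In the table model, no algorithm with running time $2^{O(k^C)}$ approximates $r_{srk}^f(m,k,t)$ within a factor $A<t/(4C+4)$. In particular, no algorithm running in time polynomial in $q^{m^2k}$ attains a factor smaller than $t/8$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $r_{srk}^f(m,k,t)$ within any constant factor in the list model.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For (a), take $\theta=t$, $L=2C+2$ and $J=\lceil t/L\rceil>2A$. Choose $R$ and $\rho$ by \eqref{eq:ratio}, now with $\cA=\F_q^{m\times m}$. Lemmas \ref{lem:labeled}(a) and \ref{lem:embedsr} give a function with boundedly many values and with $k\le n^{2/(2C+1)+o(1)}$. Its optimal redundancy is at most $\rho$ if the formula is satisfiable, and more than $A\rho$ otherwise. An approximation would therefore decide 3SAT in time $\exp(n^{2C/(2C+1)+o(1)})$.

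For (b), given $A$, take $\theta=t$ and any integer $J>2A$. Lemmas \ref{lem:labeled}(b) and \ref{lem:embedsr} give the same gap with probability at least $3/4$, for a list of polynomial size.
\end{IEEEproof}

Theorem \ref{thm:sr}(a) applies to the DRM-based bound of \cite{KR}, to both sum-rank bounds of \cite{SUR}, and to every polynomial-time refinement of them.

\subsection{Approximation for linear functions under sum-rank distance}
\begin{prop}
Let $t\ge m$, and let $f$ be a nonzero $\F_q$-linear function on $(\F_q^{m\times m})^k$. Let $\mathcal{B}$ be the set of messages with at most $\lfloor t/m\rfloor$ nonzero blocks. Then $\hat r=\max\{t/m,\log|f(\mathcal{B})|\}$ satisfies $\hat r\le r_{srk}^f(m,k,t)\le O(m)\,\hat r$.
\end{prop}
\begin{IEEEproof}
The proof of Proposition \ref{prop:b} uses only the additivity of $f$ and the inequalities $d_H\le d_b\le b\,d_H$. It applies with $d_{srk}$ and $m$ in place of $d_b$ and $b$.
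\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We have shown that, under ETH, a bound computable in time polynomial in the number of messages cannot determine the optimal redundancy of every function within a factor smaller than $\lfloor t/b\rfloor/8$ for the $b$-symbol distance, or $t/8$ for the sum-rank distance. For functions given as lists, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no constant factor is attainable for any fixed $t\ge b$ or $t\ge1$, respectively. These are worst-case statements for fixed $t$ and growing $k$, and the hard functions are constant on most of the message space. They do not limit bounds for particular families of functions, or bounds for $t$ large compared with $k$.

Two questions remain open in the table model. We do not know whether ETH can be weakened to $\mathrm{P}\ne\mathrm{NP}$. We also do not know whether some factor depending only on $t$ and the channel is attainable in polynomial time, even for a single Hamming error.

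\end{document}
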